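# A short proof of (s, S) optimality for a Brownian inventory system with piecewise linear concave ordering cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit an inventory system whose demand is a Brownian motion with positive drift and whose ordering cost is increasing, concave, and piecewise linear, with a positive setup cost. The holding and shortage cost is continuous, quasi-convex, and polynomially bounded, and tends to infinity in both directions. Yao, Chao, and Wu (2015) proved that a single $(s,S)$ policy minimizes the long-run average cost, and derived conditions on $s$ and $S$. We give a short, self-contained proof. Truncating the running cost produces a bounded test function, which gives the lower bound for all policies at once. The optimal pair is then read off from a sublevel set of one explicit function. The proof needs neither their restriction on the levels at which orders are placed nor their linear lower bound on the shortage cost.

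## 1. Introduction

We consider a continuous-review inventory model in which larger orders earn incremental discounts. There are breakpoints $0=a_0<a_1<\dots<a_n=\infty$, unit prices $c_1>\dots>c_n>0$, and a setup cost $K>0$. The cost of ordering $z$ units is given by $c(0)=0$ and

$$c(z)=K_i+c_iz\quad\text{for } a_{i-1}<z\le a_i, \tag{1}$$

where $K_1=K$ and $K_{i+1}=K_i+(c_i-c_{i+1})a_i$. Thus $c$ is continuous and concave on $(0,\infty)$, and so it is the lower envelope of its linear pieces:

$$c(z)=\min_{1\le i\le n}\,(K_i+c_iz),\qquad z>0. \tag{2}$$

The case $n=1$ is the fixed plus proportional cost, studied for Brownian demand by Bather [1].

Under periodic review, concave ordering costs lead to generalized $(s,S)$ policies with several pairs of thresholds; see Porteus [11]. Yao, Chao, and Wu [13] showed that one pair suffices under Brownian demand and the average cost criterion. They optimize over the order quantity on each linear piece, paste together a value function, and verify a lower bound of the type used by Harrison *et al.* [5]. Their value function is unbounded. To control it, they restrict the class of policies, compare the inventory with a reflected Brownian motion, and treat separately the policies that violate a transversality condition. A further section handles weakly quasi-convex costs.

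Later work covers more general models and removes the restriction on policies in two ways. He *et al.* [6] and Wei and Yao [12], who assume a convex holding and shortage cost, first prove optimality among policies with bounded order-up-to levels. They then prove a comparison theorem, which approximates an arbitrary policy by such policies. Helmes *et al.* [7] use tightness and weak convergence of occupation measures, together with an approximation of their auxiliary function.

For the model of [13], none of these steps is needed. We fix a number $\beta$ below the candidate optimal cost and cut off the running cost, less $\beta$, so that it has compact support. The corresponding Poisson equation has an explicit solution that is bounded and has a bounded derivative. This solution is a valid test function once $n$ integrals are small enough, and dominated convergence shows that they are. Itô's formula then bounds the cost of every policy. No transversality condition, moment estimate, modification of policies, or compactness argument appears.

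Several ingredients come from earlier work. Determining the thresholds by a level and an area is familiar from Zheng [14] for $(Q,r)$ systems and from Christensen and Sohr [2] for impulse control. Treating each price as a separate fixed plus proportional problem is the classical method for incremental discounts [4]. The function $f$ in Section 5 is the auxiliary function of [7]. Approximation has been used to overcome unbounded potentials in other ergodic problems: Palczewski and Stettner [10] approximate the running reward, and Cohen *et al.* [3] use a family of approximate solutions. Hu [8, Lemma 1] uses a bounded test function in discrete time. Our contribution is the truncation argument of Section 3, and the short proof obtained by combining it with these ideas.

Section 2 states the model and the theorem. Section 3 proves the lower bound, Section 4 finds the thresholds, and Section 5 shows that they attain the bound.

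## 2. Model and result

Let $B$ be a standard Brownian motion with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. Cumulative demand is $D(t)=\mu t+\sigma B(t)$, where $\mu,\sigma>0$.

A *policy* $\varphi=\{(T_j,\xi_j),\,j\ge0\}$ consists of stopping times $0=T_0\le T_1\le\cdots$ with $T_j\to\infty$ almost surely, and $\mathcal F_{T_j}$-measurable order quantities $\xi_j\ge0$. Let $N(t)=\max\{j:T_j\le t\}$. Starting from $x\in\mathbb R$, the inventory level is

$$Z(t)=x-D(t)+\sum_{j=0}^{N(t)}\xi_j .$$

We write $X_j=x-D(T_j)+\sum_{l<j}\xi_l$ for the level just before order $j$. With holding and shortage cost rate $h$, the cumulative and average costs are

$$C(T)=\int_0^Th(Z(t))\,dt+\sum_{j=0}^{N(T)}c(\xi_j),\qquad C_{\rm avg}(x,\varphi)=\limsup_{T\to\infty}\frac{\mathbb E_x[C(T)]}{T}.$$

The class $\Psi$ considered in [13] consists of the policies that never order above some finite level and for which $N(t)$ and $\sum_{j\le N(t)}\xi_j$ have finite means for each $t$. We optimize over all policies and show that the optimum lies in $\Psi$.

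For $s<S$, the $(s,S)$ policy orders $\xi_0=(S-x)\mathbf 1_{\{x\le s\}}$ at time $0$, and afterwards orders $S-s$ whenever the inventory falls to $s$. Thus, for $j\ge1$, $T_j$ is the first time that $D$ reaches $Z(0)-s+(j-1)(S-s)$. These times tend to infinity because $D$ is continuous, and $Z(t)\ge s$ for all $t\geq 0$.

**Assumption 1.** The function $h:\mathbb R\to[0,\infty)$ is continuous, polynomially bounded, and quasi-convex, with $h(0)=0$ and $h(y)\to\infty$ as $|y|\to\infty$.

In particular, $h$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. These are conditions (i)–(iv) of [13, Assumption 1]; condition (v) there is not needed.

Put $\lambda=2\mu/\sigma^2$. For a continuous, polynomially bounded function $u$, define

$$Ru(y)=\frac2{\sigma^2}\int_y^\infty u(z)e^{-\lambda(z-y)}\,dz=\frac1\mu\int_0^\infty u(y+z)\,\lambda e^{-\lambda z}\,dz. \tag{3}$$

The first expression shows that $Ru$ is continuously differentiable, with

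$$\tfrac12\sigma^2(Ru)'-\mu Ru=-u. \tag{4}$$

The second shows that $R$ is order preserving, that $R1=1/\mu$, and that $Ru$ is bounded and integrable whenever $u$ is.

Let $G=Rh$. By Fatou's lemma, $G(y)\to\infty$ as $|y|\to\infty$. Hence the area

$$A(\ell)=\int_{\mathbb R}(\ell-G(y))^+\,dy$$

is finite for every level $\ell$. The function $A$ is continuous, vanishes for $\ell\le\min G$, and increases strictly to infinity for $\ell\ge\min G$. We may therefore define levels $\ell_i>\min G$ and a constant $\gamma$ by

$$A(\ell_i)=K_i,\qquad \gamma=\mu\min_{1\le i\le n}(c_i+\ell_i). \tag{5}$$

Let $m$ be an index attaining this minimum. Finally, write $\mathcal K(Q)=K_i$ for $a_{i-1}<Q\le a_i$.

The following theorem contains [13, Theorem 1].

**Theorem 1.** *Let $c$ be given by (1) and let $h$ satisfy Assumption 1. Then $\{y:G(y)<\ell_m\}$ is a nonempty bounded open interval $(s,S)$. For every initial level $x$, the $(s,S)$ policy belongs to $\Psi$, has average cost $\gamma$, and is optimal among all policies. Moreover,*

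(i) *$s<y^*<S$ for every minimizer $y^*$ of $G$;*

(ii) *$G(s)=G(S)$;*

(iii) *$(S-s)G(S)-\int_s^SG(y)\,dy=\mathcal K(S-s)$.*

From stochastic calculus we use only Itô's formula for $C^2$ functions and two standard facts [9]. A Brownian integral with a bounded integrand is a mean-zero martingale, and a local martingale that is bounded below is a supermartingale.

## 3. Lower bound

We first record the form of Itô's formula that is used for both the lower and the upper bound.

**Lemma 1.** *Let $u$ be continuous and polynomially bounded, and let $f(z)=\int_0^zRu(y)\,dy$. Under any policy,*

$$\int_0^Tu(Z(t))\,dt-\sum_{j=0}^{N(T)}\int_{X_j}^{X_j+\xi_j}Ru(y)\,dy=f(x)-f(Z(T))+M(T), \tag{6}$$

*where $M(T)=-\sigma\int_0^TRu(Z(t))\,dB(t)$ is a continuous local martingale.*

*Proof.* The function $f$ is $C^2$, and $\frac12\sigma^2f''-\mu f'=-u$ by (4). Between orders, Itô's formula therefore gives $df(Z)=-u(Z)\,dt+dM$. Order $j$ changes $f(Z)$ by $\int_{X_j}^{X_j+\xi_j}Ru(y)\,dy$. Adding these contributions over $[0,T]$ gives (6). ∎

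**Theorem 2.** *For every policy $\varphi$ and every $x\in\mathbb R$, we have $C_{\rm avg}(x,\varphi)\ge\gamma$.*

*Proof.* Fix $\beta<\gamma$. For $k=0,1,2,\dots$, let

$$u_k(y)=\min\{h(y)-\beta,\ (k-|y|)^+\},\qquad w_k=Ru_k .$$

Since $h>\beta$ outside a bounded set, $u_k$ is continuous with compact support. Hence $w_k$ is bounded and integrable. As $k\to\infty$ we have $u_k\uparrow h-\beta$, and so $w_k\uparrow G-\beta/\mu$ by monotone convergence.

For each $i$ we have $(-c_i-w_k)^+\le|w_0|$, so dominated convergence gives

$$\int_{\mathbb R}(-c_i-w_k(y))^+\,dy\ \longrightarrow\ A(\beta/\mu-c_i)<K_i .$$

The inequality is strict because $\beta/\mu-c_i<\ell_i$ by (5). Fix $k$ so large that, for every $i=1,\dots,n$, the integral on the left is at most $K_i$. Then, for $z\in\mathbb R$ and $a_{i-1}<Q\le a_i$,

$$c(Q)+\int_z^{z+Q}w_k(y)\,dy=K_i+\int_z^{z+Q}(c_i+w_k(y))\,dy\ge0. \tag{7}$$

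The left-hand side is zero when $Q=0$. Thus $c(\xi_j)\ge-\int_{X_j}^{X_j+\xi_j}w_k(y)\,dy$ for every order.

Now apply Lemma 1 with $u=u_k$. Since also $h-\beta\ge u_k$, the left-hand side of (6) is at most $C(T)-\beta T$. On the right-hand side, $|f(x)-f(Z(T))|\le\|w_k\|_1$, where $\|w_k\|_1=\int_{\mathbb R}|w_k(y)|\,dy$. Therefore

$$C(T)\ge\beta T-\|w_k\|_1+M(T). \tag{8}$$

Because $w_k$ is bounded, $\mathbb E_x[M(T)]=0$. Take expectations, divide by $T$, and let $T\to\infty$ to get $C_{\rm avg}(x,\varphi)\ge\beta$. Finally, let $\beta\uparrow\gamma$. ∎

## 4. Analysis of the cost function

This section is deterministic. Quasi-convexity of $h$ enters the proof only through the next lemma.

**Lemma 2.** *For every $\ell>\min G$, the set $\{G<\ell\}$ is a nonempty bounded open interval.*

*Proof.* The set is nonempty, bounded, and open, so it suffices to show that $G$ is quasi-convex. By (3) and (4), $G'(y)$ is a positive multiple of

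$$J(y)=\int_y^\infty(h(z)-h(y))e^{-\lambda z}\,dz .$$

For $y\ge0$, we have $J(y)\ge0$. For $y<y'\le0$, the function $h$ is nonincreasing on $[y,y']$, and so

$$J(y)\le\int_{y'}^\infty(h(z)-h(y))e^{-\lambda z}\,dz\le J(y').$$

Thus, once $G'$ is nonnegative, it remains nonnegative. ∎

For $s<S$, define

$$\Delta(s,S)=c(S-s)+\int_s^S\Big(G(y)-\frac\gamma\mu\Big)\,dy .$$

One may think of $\Delta(s,S)$ as the cost of one $(s,S)$ cycle in excess of the rate $\gamma$.

**Theorem 3.** *For all $s<S$, we have $\Delta(s,S)\ge0$. Equality holds when $(s,S)=\{G<\ell_m\}$, and every pair for which equality holds satisfies (i)–(iii) of Theorem 1.*

*Proof.* Given $s<S$, choose $i$ with $a_{i-1}<S-s\le a_i$. By (1) and (5),

$$\Delta(s,S)\ge K_i-\int_s^S(\ell_i-G(y))\,dy\ge K_i-A(\ell_i)=0. \tag{9}$$

If $(s,S)=\{G<\ell_m\}$, then (2) and the identity $\gamma/\mu=c_m+\ell_m$ give the reverse inequality:

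$$\Delta(s,S)\le K_m-\int_s^S(\ell_m-G(y))\,dy=K_m-A(\ell_m)=0 .$$

Now suppose that $\Delta(s,S)=0$. Then equality holds throughout (9), so

$$\int_s^S(\ell_i-G(y))\,dy=\int_{\mathbb R}(\ell_i-G(y))^+\,dy=K_i. \tag{10}$$

Since $G$ is continuous, the first equality forces $G\le\ell_i$ on $[s,S]$ and $G\ge\ell_i$ outside $(s,S)$. As $\min G<\ell_i$, this gives (i). It also gives $G(s)=G(S)=\ell_i$, which proves (ii) and turns (10) into (iii). ∎

## 5. Optimal policy

*Proof of Theorem 1.* By Lemma 2, $\{G<\ell_m\}$ is a nonempty bounded open interval $(s,S)$. By Theorem 3, $\Delta(s,S)=0$ and (i)–(iii) hold. In view of Theorem 2, it remains to show that the $(s,S)$ policy has average cost at most $\gamma$ and belongs to $\Psi$.

Apply Lemma 1 to this policy with $u=h-\gamma$, so that $f'=Ru=G-\gamma/\mu$. Every order with $j\ge1$ raises the inventory from $s$ to $S$, and $\Delta(s,S)=0$ says that its cost is exactly $-\int_s^SRu(y)\,dy$. Hence (6) becomes

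$$C(T)-\gamma T=c(\xi_0)+f(Z(0))-f(Z(T))+M(T).$$

Since $f'(y)\to\infty$ as $y\to\infty$, the function $f$ is bounded below on $[s,\infty)$, where $Z$ takes its values. Both $\xi_0$ and $Z(0)$ are deterministic. So there is a constant $L$ such that

$$0\le C(T)\le\gamma T+L+M(T)\qquad\text{for all }T\ge0 .$$

In particular, the local martingale $M$ is bounded below on each finite time interval, and therefore $\mathbb E_x[M(T)]\le0$. It follows that $\mathbb E_x[C(T)]\le\gamma T+L$, so the average cost is at most $\gamma$.

Finally, the policy never orders above $s$. Since $KN(T)\le C(T)$, both $N(T)$ and the total quantity $\xi_0+(S-s)N(T)$ have finite means. Hence the policy belongs to $\Psi$. ∎

**Remark 1.** Conditions (i)–(iii) hold for every optimal $(s,S)$ policy, not just the one constructed above. To see this, run the proof of Theorem 2 for an arbitrary $(s,S)$ policy. For each order with $j\ge1$, the left-hand side of (7) equals $c(S-s)+\int_s^Sw_k(y)\,dy$. As $k\to\infty$, this increases to

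$$\Delta(s,S)+\frac{(\gamma-\beta)(S-s)}{\mu}>\Delta(s,S).$$

For large $k$ we may therefore add $\Delta(s,S)N(T)$ to the right-hand side of (8). Since $Z(T)\ge s$, we have $(S-s)\,\mathbb E_x[N(T)]\ge\mu T+s-Z(0)$. The average cost is thus at least $\gamma+\mu\Delta(s,S)/(S-s)$. Optimality forces $\Delta(s,S)=0$, and Theorem 3 applies.
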